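# Sharp High-Probability Guarantees for Zeroth-Order Convex Optimization with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function $f:K\to[0,1]$ on an arbitrary convex body $K\subset\mathbb R^d$ from values corrupted by centered noise of variance at most one. We prove that

$$
\mathcal O\!\left(\frac{d^2\,\bigl(d\log(2d)+\log(1/\delta)\bigr)}{\varepsilon^2}\right)
$$

queries give error at most $\varepsilon$ with probability at least $1-\delta$. The bound contains no logarithm of $1/\varepsilon$, so the minimax expected error after $T$ queries has exact order $T^{-1/2}$ in every fixed dimension. The bound is optimal up to a universal constant when $\varepsilon\le c/d^3$ and $\delta\le\min\{1/8,(2d)^{-d}\}$. In this regime we also determine the cost of several simultaneous guarantees $(\varepsilon_j,\delta_j)$ at geometrically separated accuracies: it is $\Theta(d^2\sum_j\varepsilon_j^{-2}\log(1/\delta_j))$. Consequently, no algorithm is optimal at all confidence levels at once, even under Gaussian noise. For smooth, strongly convex objectives with condition number $\kappa\ge2$, an interior minimizer, and sub-Gaussian noise, the same law holds with $d^2$ replaced by $d\min\{\kappa,d\}$. The main tool is a two-point estimator built from random barycentric coordinates, which satisfies exact inequalities for every convex function. The results count queries; the general algorithm is not computationally efficient.

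## 1 Introduction

We consider the problem

$$
\min_{x\in K}f(x),
$$

where $K\subset\mathbb R^d$ is a known convex body, $f$ is an unknown convex function, and a query at $x$ returns $f(x)$ plus fresh noise. Only the final recommendation is judged. When the experiment is too expensive to repeat, what matters is the whole tail of its error.

Ye (2026) studied this tail for two-point zeroth-order SGD on smooth, strongly convex objectives, with both evaluations sharing one smooth stochastic sample. The resulting guarantee depends logarithmically on $1/\delta$ over a range of confidence levels, and no parameter of the method depends on $\delta$. Section 5.4 of that paper turns to additive function-value noise and leaves its rate open. We ask the two corresponding questions for additive noise. What is the exact cost of confidence? Can a single method be optimal at every confidence level?

The first obstacle is geometric. Without smoothness, the queries must follow the unknown shape of the sublevel sets. Existing methods do this through quadratic or kernel surrogates, and comparing a surrogate with $f$ costs logarithmic factors. We use the tangent planes of $f$ directly. A random query point is written as a weighted barycenter of the candidate minimizers, and its tangent plane is averaged with the same weights. The linear terms then cancel exactly.

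The second obstacle is the number of candidates. Resolving $K$ to accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ points, which contributes $d\log(1/\varepsilon)$ to an exponential-weights bound. We avoid this term by enclosing the sublevel sets at coarse accuracy, where queries are cheap. Only $(2d)^{\mathcal O(d)}$ candidates then remain.

**Contributions.**

1. We prove the query bound $\mathcal O(d^2(d\log(2d)+\log(1/\delta))/\varepsilon^2)$ for bounded convex functions on any convex body, assuming only bounded noise variance. To our knowledge, the resulting $T^{-1/2}$ rate without logarithms of $T$ was previously known for this class only when $d=1$.
2. For small errors and high confidence, we characterize up to universal constants which families of guarantees can hold simultaneously. Their costs add. Serving $J$ geometrically separated values of $\log(1/\delta)$ with one algorithm inflates the error by $\Theta(\sqrt J)$.
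3. For smooth, strongly convex objectives under sub-Gaussian noise, we show in the same regime that the coefficient of $\log(1/\delta)/\varepsilon^2$ is $d\min\{\kappa,d\}$. The last iterate of restarted two-point SGD attains it when $2\le\kappa\le d$.

Sections 2 and 3 give the model and the results. Section 4 proves the main upper bound, and Section 5 treats simultaneous guarantees and lower bounds. The lemmas are proved in the appendix.

### 1.1 Related Work

**Bandit convex optimization.** Bubeck and Eldan (2016) and Lattimore (2020) constructed exploratory distributions for convex functions. Bubeck, Eldan and Lee (2021) combined kernel estimators with exponential weights, and our algorithm follows that general design. Second-order methods (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026) reach regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$.

The closest work is He and Zhang (2026). They obtain high-probability regret $d\sqrt{(d+\log(1/\delta))T}$ up to a factor $\log^{3/2}(edT)$. For large $T$ they also prove the regret lower bound $\Omega(d\sqrt{T\log(1/\delta)})$. For a single guarantee on the full convex class, our lower bound is the final-error counterpart of theirs. Its construction adapts the hidden minimizer of Bakhtiari, Lattimore and Szepesvári (2025). What we add to it is additivity across accuracies and the dependence on the condition number of $f$.

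**Final-error guarantees.** Rajaraman and Han (2026) proved that $\Omega(d^{5/2}/\varepsilon^2)$ queries are needed for small expected error. Obozov, Dvinskikh and Gasnikov (2027) proved the upper bound $\widetilde{\mathcal O}(d^{2+1/\sqrt2}/\varepsilon^2)$ and obtain high confidence by repetition. Their dimension exponent is smaller than ours at constant confidence, but their bound contains logarithms of $1/\varepsilon$. They also give the expected-error complexity $\Theta(\kappa d^2/\varepsilon^2)$ for $\kappa\lesssim\sqrt d$. Sharp one-dimensional rates are due to Carpentier et al. (2026) and, as reported by He and Zhang, to Gao and Gao (2026).

**Dependence on the confidence level.** Devroye et al. (2016) showed that optimal mean estimators for heavy-tailed data with unknown variance must depend on $\delta$. The obstruction here has a different source. It occurs for Gaussian noise of known variance, because errors of different sizes can be detected only by queries at different distances.

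| Reference | Guarantee | Noise | Queries |
|---|---|---|---|
| Rajaraman and Han (2026) | Expectation | Gaussian | $\Omega(d^{5/2}\varepsilon^{-2})$ |
| Obozov et al. (2027) | Expectation | Bounded variance | $d^{2+1/\sqrt2}\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$ |
| He and Zhang (2026) | High probability | Sub-Gaussian | $d^2(d+\log\frac1\delta)\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$ |
| **This paper** | High probability | Bounded variance | $\mathcal O(d^2(d\log(2d)+\log\frac1\delta)\varepsilon^{-2})$ |

*Table 1: Bounds for general convex objectives and small $\varepsilon$. The third row converts a regret bound by averaging the queries.*

## 2 Preliminaries and Assumptions

### 2.1 Preliminaries

The letters $c,C$ denote positive universal constants, and $\mathbb B$ is the closed Euclidean unit ball. We write

$$
f^*=\inf_Kf,\qquad \Delta(x)=f(x)-f^*,\qquad S(t)=\{x\in K:\Delta(x)\le t\},\qquad \Gamma_d=d\log(2d).
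$$

An algorithm with budget $T$ makes at most $T$ adaptive, possibly randomized queries in $K$ and returns $\widehat x\in K$. Computations with known objects are free.

A *tail profile* is a finite list $\mathcal P=((\varepsilon_j,\delta_j))_{j=1}^J$ of positive numbers with $\varepsilon_1\le1$, $\varepsilon_{j+1}\le\varepsilon_j/2$, and $\delta_j\le1/8$. For a class $\mathcal F$, let $T^*(\mathcal F,\mathcal P)$ be the least budget for which some algorithm satisfies

$$
\mathbb P\bigl(\Delta(\widehat x)>\varepsilon_j\bigr)\le\delta_j,\qquad j=1,\dots,J,
$$

for all $f\in\mathcal F$ and all admissible noise. The *weight* of the profile is

$$
\mathcal W(\mathcal P)=\sum_{j=1}^J\frac{\log(1/\delta_j)}{\varepsilon_j^2}.
$$

### 2.2 Assumptions

**Assumption 1.** The objective belongs to $\mathcal F(K)$, the class of Borel convex functions $f:K\to[0,1]$.

**Assumption 2 (Additive noise).** A query at $x$ returns $f(x)+\upsilon$. Conditionally on everything preceding the response, $\upsilon$ has mean zero and variance at most one.

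We call the noise *sub-Gaussian* if, in addition, the conditional expectation of $e^{s\upsilon}$ is at most $e^{s^2/2}$ for all real $s$. Every lower bound below uses independent standard Gaussian noise.

For $\kappa\ge2$, let $\mathcal F_\kappa\subset\mathcal F(\mathbb B)$ consist of the functions that extend to a $1$-smooth, $(1/\kappa)$-strongly convex function on $\mathbb R^d$ with minimizer in $\frac12\mathbb B$. We write $\bar\kappa=\min\{\kappa,d\}$.

## 3 Main Results

**Theorem 1 (High-probability query bound).** *Let $K\subset\mathbb R^d$ be any convex body, $0<\varepsilon\le1$, and $0<\delta<1$. Under Assumptions 1 and 2, there is an algorithm with budget at most*

$$
\frac{Cd^2\,\bigl(\Gamma_d+\log(1/\delta)\bigr)}{\varepsilon^2}
$$

*whose output satisfies $\Delta(\widehat x)\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2 (Cost of a tail profile).** *Under Assumptions 1 and 2, every convex body and every tail profile satisfy*

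$$
T^*(\mathcal F(K),\mathcal P)\le Cd^2\left(\frac{\Gamma_d}{\varepsilon_J^2}+\mathcal W(\mathcal P)\right).
$$

*If $\varepsilon_1\le c/d^3$, then $T^*(\mathcal F(K),\mathcal P)\ge cd^2\,\mathcal W(\mathcal P)$. Hence, if also $\delta_J\le(2d)^{-d}$,*

$$
T^*(\mathcal F(K),\mathcal P)=\Theta\!\left(d^2\sum_{j=1}^J\frac{\log(1/\delta_j)}{\varepsilon_j^2}\right)
$$

*with universal constants.*

**Theorem 3 (Smooth, strongly convex objectives).** *Let $\kappa\ge2$ and let the noise be sub-Gaussian. If $\varepsilon_1\le c/\bar\kappa$ and $\delta_J\le(2d)^{-d}$, then*

$$
T^*(\mathcal F_\kappa,\mathcal P)=\Theta\bigl(d\min\{\kappa,d\}\,\mathcal W(\mathcal P)\bigr)
$$

*with universal constants. When $\kappa\le d$, the confidence condition can be weakened to $\delta_J\le e^{-d}$, and for $J=1$ the upper bound is attained by the last iterate of restarted, projected two-point SGD.*

**Corollary 4 (Exact rate in fixed dimension).** *Under Assumptions 1 and 2, the minimax expected error with budget $T$ is at most $Cd^{3/2}\sqrt{\log(2d)/T}$. For $T\ge Cd^8$ it is at least $cd/\sqrt T$.*

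*Proof.* Given $\varepsilon\le1$, put $\varepsilon_j=2^{J-j}\varepsilon$ and $\delta_j=4^{j-J}/8$, with $J$ chosen so that $\varepsilon_1\in(1/2,1]$. Theorem 2 meets this profile with $Cd^2\Gamma_d/\varepsilon^2$ queries. Since $\Delta\le1$, we get $\mathbb E\Delta(\widehat x)\le\varepsilon+\sum_j2\varepsilon_j\delta_j\le2\varepsilon$.

Conversely, expected error at most $\varepsilon/8$ implies the guarantee $(\varepsilon,1/8)$ by Markov's inequality. For $\varepsilon\le c/d^3$ this requires $cd^2/\varepsilon^2$ queries. ∎

**Corollary 5 (Price of not knowing the confidence level).** *Fix $K$ and $J$, and put*

$$
\delta_j=\exp(-3\Gamma_d4^{J-j}),\qquad r_j=d\sqrt{\log(1/\delta_j)/T},\qquad j=1,\dots,J.
$$

*Under Assumptions 1 and 2 and for all sufficiently large $T$, the optimal error at the single confidence level $1-\delta_j$ is $\Theta(r_j)$. The infimum of the numbers $M$ for which one algorithm with budget $T$ achieves $\mathbb P(\Delta(\widehat x)>Mr_j)\le\delta_j$ for every $j$ is $\Theta(\sqrt J)$.*

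*Proof.* The single guarantee $(Mr_j,\delta_j)$ has weight $T/(Md)^2$, and the full profile has weight $JT/(Md)^2$. For $M\le C\sqrt J$ and large $T$, both bounds of Theorem 2 apply. ∎

**Remark 1 (Interpretation and scope).** By Theorem 3, Corollary 5 also holds on $\mathcal F_\kappa$ under sub-Gaussian noise, with $\sqrt{d\bar\kappa}$ in place of $d$ in $r_j$. Thus smoothness and strong convexity do not remove the need to know $\delta$. We do not claim optimal dependence on $d$ outside the confidence ranges in Theorems 2 and 3. The algorithm of Theorem 1 maintains $(2d)^{\mathcal O(d)}$ weights, so its running time is not polynomial in $d$.

## 4 Convergence Analysis

This section proves Theorem 1. We construct the estimator, use it to compete with the best point of a finite set, and then show that a small finite set suffices.

### 4.1 A Barycentric Two-Point Estimator

For a nonempty finite set $\mathcal Y\subset\mathbb R^d$, let $D=1+\dim\operatorname{aff}\mathcal Y\le d+1$.

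**Lemma 1 (Barycentric estimator).** *There is a universal $C_0\ge1$ with the following property. For every probability vector $p$ on $\mathcal Y$ with positive entries, there are numbers $\ell_y\in[0,D]$ and jointly distributed random variables $X\in\operatorname{conv}\mathcal Y$ and $(\xi_y)_{y\in\mathcal Y}$ such that, with $V_y=\mathbb E\xi_y^2$,*

$$
\sum_yp_y\ell_y=1,\qquad \mathbb E\xi_y=\ell_y,\qquad \sum_yp_yV_y\le C_0D^2,\qquad \max_yV_y\le C_0D^3. \tag{4.1}
$$

*Let $m=\sum_yp_y\ell_y\,y$. For every convex $f:\operatorname{conv}\mathcal Y\to\mathbb R$, the numbers $G_y=\mathbb E[\xi_y(f(m)-f(X))]$ satisfy*

$$
G_y\ge\ell_y\bigl(f(m)-f(y)\bigr)\quad\text{for all }y,\qquad\qquad \sum_yp_yG_y\le0. \tag{4.2}
$$

One noisy difference therefore scores all candidates at once. A candidate's expected score is at least $\ell_y$ times its advantage over the center $m$, while the average expected score is nonpositive. Neither inequality has an error term.

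### 4.2 Minimization over a Finite Set

The factor $\ell_y$ can be small, or zero, for the best candidate. To compensate, we lower each weight in proportion to $\ell_y$. The total weight then decays at a fixed rate, and the weight of the best candidate can follow it only if some centers are nearly as good as that candidate.

To handle noise with only two moments, we use an influence function in the manner of Catoni (2012):

$$
\phi(s)=s+\sqrt{1+s^2},\qquad 0<\phi(s)\le1+s+s^2/2,\qquad \phi(s)\phi(-s)=1. \tag{4.3}
$$

> **Algorithm 1: $\mathrm{Min}(\mathcal Y,\varepsilon,\delta)$**
>
> 1. Set $a=\varepsilon/3$, $\eta=a/(24C_0D^2)$, $\lambda=a/D$, $n=\lceil4\log(9|\mathcal Y|/\delta^2)/(\eta a)\rceil$, and $W_1\equiv1$.
> 2. For $t=1,\dots,n$, apply Lemma 1 to $p_t\propto W_t$ to obtain $\ell_{t,y}$, $V_{t,y}$ and $m_t$. Draw $(X_t,(\xi_{t,y})_y)$. Query $m_t$ and $X_t$, with responses $Y_t$ and $Y_t'$. Update
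> $$W_{t+1}(y)=W_t(y)\,\phi\bigl(\eta\,\xi_{t,y}(Y_t-Y_t')\bigr)\exp\bigl(\tfrac32\eta^2V_{t,y}-\eta a\ell_{t,y}\bigr).$$
> 3. For every $y$ with $L_y:=\sum_t\ell_{t,y}>0$, compute
> $$R_y=\frac1\lambda\sum_t\log\phi(\lambda\ell_{t,y}Y_t),\qquad u_y=a+\frac{R_y+na/8}{L_y}.$$
> 4. Let $\widehat y$ minimize $u_y$. **Output** $\widehat x=L_{\widehat y}^{-1}\sum_t\ell_{t,\widehat y}\,m_t$ and $\widehat u=u_{\widehat y}$.

**Lemma 2.** *Let $\mathcal Y\subset K$, $0<\varepsilon\le1$, and $0<\delta<1$. Algorithm 1 makes at most $CD^2\log(2|\mathcal Y|/\delta)/\varepsilon^2$ queries and returns $\widehat x\in\operatorname{conv}\mathcal Y$. With probability at least $1-\delta$,*

$$
f(\widehat x)\le\widehat u\le\min_{\mathcal Y}f+\varepsilon. \tag{4.4}
$$

For a singleton, Lemma 2 estimates one value from above with $C\log(2/\delta)/\varepsilon^2$ queries. We call this an *evaluation*.

### 4.3 Enclosing the Sublevel Sets

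**Lemma 3 (Hitting set).** *For every convex body $P\subset\mathbb R^d$ and $\beta\in(0,1]$, there is a finite set $\mathcal N(P,\beta)\subset P$ that meets every convex subset of $P$ of volume at least $\beta\operatorname{vol}P$ and satisfies $\log|\mathcal N(P,\beta)|\le C(\Gamma_d+\log(1/\beta))$.*

Call a convex body $P\subset K$ a *$t$-enclosure* if

$$
S(t)\subset P\qquad\text{and}\qquad\operatorname{vol}P\le(16d)^d\operatorname{vol}S(t).
$$

In particular, $K$ is a $1$-enclosure.

**Lemma 4 (Refining an enclosure).** *Given a convex body $P\subset K$, $t\in(0,1]$, and $\delta\in(0,1)$, one can compute a convex body $P'\subset K$ with at most $Cd^3\Gamma_d(\Gamma_d+\log(1/\delta))/t^2$ queries. If $P$ is a $t$-enclosure, then $P'$ is a $(t/2)$-enclosure with probability at least $1-\delta$.*

The proof uses Algorithm 1 to implement the successive-width construction of Betke and Henk (1993). The volume ratio is restored at every call, so it does not deteriorate as $t$ decreases.

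### 4.4 Proof of Theorem 1

*Coarse stages.* Let $I\ge0$ be the least integer with $2^{-I}\le d^2\varepsilon$. Starting from $K$, apply Lemma 4 for $i=0,\dots,I-1$ with $t=2^{-i}$ and failure probability $2^{i-I-1}\delta$. With probability at least $1-\delta/2$, the resulting body $P$ is a $2^{-I}$-enclosure.

For these indices, $4^i\le4^{i-I+1}/(d^4\varepsilon^2)$. Since $\Gamma_d\le d^2$, the total cost is at most

$$
\frac{C\Gamma_d}{d\,\varepsilon^2}\sum_{i<I}4^{i-I}\bigl(\Gamma_d+\log(1/\delta)+I-i+1\bigr)\le\frac{Cd^2(\Gamma_d+\log(1/\delta))}{\varepsilon^2}.
$$

*Final stage.* The convex set $S(2^{-I}/(2d^2))$ lies in $P\cap S(\varepsilon/2)$. By Eq. (A.1), its volume is at least $(32d^3)^{-d}\operatorname{vol}P$. Hence $\mathcal Y=\mathcal N(P,(32d^3)^{-d})$ contains a point of error at most $\varepsilon/2$, and $\log|\mathcal Y|\le C\Gamma_d$. Return the point computed by $\mathrm{Min}(\mathcal Y,\varepsilon/2,\delta/2)$. Lemma 2 gives the claimed error, probability, and budget. ∎

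## 5 Tail Profiles and Lower Bounds

### 5.1 Combining Guarantees

Guarantees at different accuracies can be merged by a comparison rule of Lepski type.

**Lemma 5.** *Let $\mathcal F\subset\mathcal F(K)$, $A\ge1$, and $\Gamma\ge1/2$. Suppose that each guarantee $(\varepsilon,\delta)\in(0,1]\times(0,1)$ can be met on $\mathcal F$ with $A(\Gamma+\log(1/\delta))/\varepsilon^2$ queries. Then*

$$
T^*(\mathcal F,\mathcal P)\le CA\bigl(\Gamma/\varepsilon_J^2+\mathcal W(\mathcal P)\bigr).
$$

### 5.2 Two-Point SGD

A stage with accuracy $\varepsilon\le1/2$ and length $n$ starts from $x_1\in\frac12\mathbb B$ and uses the radius $\alpha=\sqrt{\varepsilon/2}$. At time $t$, it draws $u_t$ uniformly from the unit sphere, observes $Y_t^\pm$ at $x_t\pm\alpha u_t$, and sets

$$
g_t=\frac{d}{2\alpha}(Y_t^+-Y_t^-)u_t,\qquad x_{t+1}=\Pi_{\mathbb B/2}\left(x_t-\frac{8\kappa(n-t)}{n^2}\,g_t\right). \tag{5.1}
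$$

The stage returns $x_n$. The restarted method begins at the origin and runs stages with accuracies $1/2,1/4,\dots$, each starting at the preceding output.

**Lemma 6.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. On $\mathcal F_\kappa$ with sub-Gaussian noise, the stage lengths can be chosen so that the restarted method meets the guarantee $(\varepsilon,\delta)$ with at most $C\kappa d(d+\log(1/\delta))/\varepsilon^2$ queries.*

### 5.3 A Scale-Localized Hard Family

**Lemma 7.** *Let $\kappa\ge2$. There are a number $s\ge c/\bar\kappa$, a quadratic $f_0(x)=\frac b2\|x\|^2$, and functions $\psi_v:\mathbb R^d\to[-\frac14,\frac14]$, indexed continuously by unit vectors $v$, such that $f_v=f_0-\psi_v$ has the following properties.*

1. *The functions $f_0$ and $f_v$ are $1$-smooth and $(1/\kappa)$-strongly convex, with minimizers in $\mathbb B$.*
2. *For every $x$, $f_0(x)+f_v(x)-\min f_v>2s$.*
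3. *For $v$ uniform on the sphere, every $x$, and every finite positive sequence with $t_{j+1}\ge\sqrt2\,t_j$,*

$$
\sum_j\mathbb E_v\,\psi_v(t_jx)^2\le\frac{Cs^2}{d\bar\kappa}. \tag{5.2}
$$

The right-hand side of Eq. (5.2) does not depend on the number of scales. This is why the costs of different guarantees add.

### 5.4 Proofs of Theorems 2 and 3

*Upper bounds.* Apply Lemma 5 to Theorem 1. On $\mathcal F_\kappa$ with $\kappa\le d$, apply it to Lemma 6 instead. Under the stated conditions on $\delta_J$, the term $\Gamma_d/\varepsilon_J^2$, respectively $d/\varepsilon_J^2$, is at most $\mathcal W(\mathcal P)$.

*Hard instances.* Suppose that $r\mathbb B\subset K\subset\mathbb B$, with $r\le1/2$ and $\varepsilon_1\le sr^2$. Put $\rho_j=\sqrt{\varepsilon_j/s}\le r$ and define

$$
F_0=\tfrac14+f_0,\qquad F_{v,j}(x)=\tfrac14+\rho_j^2f_v(x/\rho_j)=F_0(x)-\rho_j^2\psi_v(x/\rho_j).
$$

These functions belong to $\mathcal F_\kappa$ and have their minimizers in $r\mathbb B$. Consider an algorithm with budget $T$ that meets $\mathcal P$ on them. We may assume that it makes exactly $T$ queries $x_1,\dots,x_T$. Let $\mathbb P_0$ and $\mathbb P_{v,j}$ be the laws of its transcript under standard Gaussian noise.

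*Testing at one scale.* Let $\mathcal A_j=\{f_0(\widehat x)\le\varepsilon_j\}$. By property 2, the error for $F_{v,j}$ exceeds $\varepsilon_j$ on $\mathcal A_j$. Therefore $\mathbb P_0(\mathcal A_j^c)+\mathbb P_{v,j}(\mathcal A_j)\le2\delta_j$. The Bretagnolle–Huber inequality, the bound $\delta_j\le1/8$, and the chain rule for relative entropy give

$$
\frac13\log\frac1{\delta_j}\le\log\frac1{4\delta_j}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{v,j})=\frac{\varepsilon_j^2}{2s^2}\,\mathbb E_0\sum_{t=1}^T\psi_v(x_t/\rho_j)^2.
$$

*Summing over scales.* Divide by $\varepsilon_j^2$, average over $v$, and sum over $j$. Every term is an expectation under the same law $\mathbb P_0$, so Eq. (5.2) applies to each query with $t_j=1/\rho_j$. This yields $\mathcal W(\mathcal P)\le CT/(d\bar\kappa)$.

For Theorem 3, take $K=\mathbb B$ and $r=1/2$. For Theorem 2, John's theorem gives affine coordinates in which $d^{-1}\mathbb B\subset K\subset\mathbb B$. Take $\kappa=2d$ and $r=1/(2d)$, so that $\bar\kappa=d$ and $sr^2\ge c/d^3$. ∎

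## 6 Conclusion

For small errors and failure probabilities below $\min\{1/8,(2d)^{-d}\}$, minimizing a bounded convex function from noisy values costs $\Theta(d^2\log(1/\delta)/\varepsilon^2)$ queries on every convex body. Guarantees at separated accuracies have additive costs, and on the smooth, strongly convex class the coefficient becomes $d\min\{\kappa,d\}$. The same algorithm gives the exact rate $T^{-1/2}$ in every fixed dimension. We do not know whether $d\log(2d)$ can be replaced by $d$ in Theorem 1, or whether its query bound can be attained in polynomial time.

## Appendix A: Useful Lemmas

We use the following standard facts.

- **John's theorem.** A convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by $d$ about its center contains the body.
- **The net theorem** (Haussler and Welzl, 1987). For a probability measure and a family of sets of VC dimension $w$, some set of at most $C(w/\beta)\log(2w/\beta)$ points of the support meets every member of measure at least $\beta$.
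- **The Bretagnolle–Huber inequality.** For every event $\mathcal A$, $\mathbb P(\mathcal A^c)+\mathbb Q(\mathcal A)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
- **The maximal Bernstein inequality.** If $n\ge\log(2/\delta)$ martingale differences have conditional sub-exponential norms at most $b$, then with probability at least $1-\delta/2$ all their partial sums are at most $Cb\sqrt{n\log(2/\delta)}$.

Sublevel sets satisfy

$$
\operatorname{vol}S(\gamma t)\ge\gamma^d\operatorname{vol}S(t),\qquad t>0,\quad0<\gamma<1. \tag{A.1}
$$

Indeed, for $0<\gamma'<\gamma$ choose $x$ with $\Delta(x)\le(\gamma-\gamma')t$. Then $(1-\gamma')x+\gamma'S(t)\subset S(\gamma t)$, and we let $\gamma'\uparrow\gamma$.

**Lemma 8 (Gaussian divergence; Nualart, 2006, Section 1.3).** *Let $\theta\sim N(0,I_k)$, and let $U:\mathbb R^k\to\mathbb R^k$ be smooth, with $U$ and all its derivatives of polynomial growth. Put $\mathcal DU=\langle\theta,U\rangle-\operatorname{div}U$. For every Lipschitz function $h$,*

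$$
\mathbb E[h\,\mathcal DU]=\mathbb E\langle\nabla h,U\rangle,\qquad \mathbb E(\mathcal DU)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2.
$$

The next lemma is classical (Tyler, 1987; Barthe, 1998; Forster, 2002). We include a proof of the form we need.

**Lemma 9 (Radial isotropic position).** *Let $q$ be a finitely supported probability measure on $\mathbb R^k\setminus\{0\}$ with $q(E')<\dim E'/k$ for every proper nonzero subspace $E'$. Then some invertible matrix $A$ satisfies*

$$
\sum_zq_z\frac{(Az)(Az)^\top}{\|Az\|^2}=\frac{I_k}{k}.
$$

*Proof.* Consider $\Phi(A)=\sum_zq_z\log\|Az\|$ on matrices of determinant one. Take a sequence with $\|A\|\to\infty$ and singular values $\sigma_1\ge\dots\ge\sigma_k$. Pass to a subsequence whose right singular vectors converge to $e_1,\dots,e_k$. Let $i(z)$ be the first index with $\langle e_i,z\rangle\ne0$. Then $\log\|Az\|\ge\log\sigma_{i(z)}-O(1)$ along the subsequence. Since $\sum_i\log\sigma_i=0$, summation by parts gives

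$$
\Phi(A)\ge\sum_{j<k}\Bigl(q\{i(z)\le j\}-\frac jk\Bigr)\log\frac{\sigma_j}{\sigma_{j+1}}-O(1).
$$

Each coefficient is positive, by the hypothesis applied to $\operatorname{span}(e_{j+1},\dots,e_k)$. Hence $\Phi(A)\to\infty$, and $\Phi$ has a minimizer. At that minimizer, differentiate $\Phi(e^{tB}A)$ at $t=0$ for traceless $B$. This shows that the matrix in the statement is a multiple of the identity, and its trace is one. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 1

*Normalization.* Lift $y$ to $\bar y=(1,y)$. The lifts span a space of dimension $D$. For a subspace $E$, let $p(E)$ be the mass of the lifts it contains. Among nonzero subspaces maximizing $p(E)/\dim E$, choose one of least dimension, and put

$$
k=\dim E,\qquad\varrho=k/p(E).
$$

Then $k\le\varrho\le D$. For $\bar y\notin E$ set $\ell_y=\xi_y=0$. All sums below run over $\bar y\in E$.

By the choice of $E$, the conditional measure on $E$ satisfies the hypothesis of Lemma 9. Hence there is an isomorphism $A:E\to\mathbb R^k$ for which $v_y=A\bar y/\|A\bar y\|$ and $c_y=\varrho p_y$ satisfy

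$$
\sum_yc_yv_yv_y^\top=I_k,\qquad\sum_yc_y=k. \tag{B.1}
$$

Let $\ell(z)$ be the first coordinate of $A^{-1}z$, and set $\ell_y=\ell(v_y)=1/\|A\bar y\|$. Rescale $A$ so that $\sum_yp_y\ell_y=1$. By Eq. (B.1),

$$
\|\ell\|^2=\sum_yc_y\ell_y^2\le\|\ell\|\sum_yc_y\ell_y=\varrho\|\ell\|.
$$

Thus $0<\ell_y\le\|\ell\|\le D$.

For a nonzero $z$ in the cone generated by the $v_y$, define $\chi(z)\in\operatorname{conv}\mathcal Y$ by $A^{-1}z=\ell(z)(1,\chi(z))$. The perspective

$$
F(z)=\ell(z)f(\chi(z))
$$

is convex and positively homogeneous. It satisfies $F(v_y)=\ell_yf(y)$ and $F(\sum_yp_yv_y)=f(m)$. At an interior point where $F$ is differentiable, subadditivity and homogeneity give

$$
\langle\nabla F(z),v_y\rangle\le F(v_y),\qquad\langle\nabla F(z),z\rangle=F(z). \tag{B.2}
$$

*The random barycenter.* Let $w(s)=1+\frac12\arctan s$. Then

$$
\tfrac15\le w\le2,\qquad w'(s)=\frac1{2(1+s^2)},\qquad|w''|\le\tfrac12.
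$$

Draw $\theta\sim N(0,I_k)$, and write $w_y,w_y',w_y''$ for the values at $\langle\theta,v_y\rangle$. By symmetry, $\mathbb Ew_y=1$. Define

$$
z=\sum_yc_yw_yv_y,\qquad M=\nabla_\theta z=\sum_yc_yw_y'v_yv_y^\top,\qquad U_y=w_yM^{-1}v_y,
$$

and set

$$
X=\chi(z),\qquad\xi_y=\ell(z)\,\mathcal DU_y.
$$

These variables do not depend on $f$. Equation (B.1) gives $\frac1{2(1+\|\theta\|^2)}I_k\preceq M\preceq\frac12I_k$, so Lemma 8 applies to $U_y$.

*Expected scores.* The point $z$ stays in a compact convex subset of the interior of the cone, where $F$ is Lipschitz. Hence $F\circ z$ is Lipschitz. The map $\theta\mapsto z$ is a local diffeomorphism, so $F$ is almost surely differentiable at $z$, and $\nabla_\theta F(z)=M\nabla F(z)$. Lemma 8 and Eq. (B.2) yield

$$
\mathbb E[\xi_yf(X)]=\mathbb E[F(z)\,\mathcal DU_y]=\mathbb E\bigl[w_y\langle\nabla F(z),v_y\rangle\bigr]\le\ell_yf(y).
$$

Applying this to the constants $f=\pm1$ gives $\mathbb E\xi_y=\ell_y$. Summing the equalities with weights $p_y$ and using Jensen's inequality gives

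$$
\sum_yp_y\mathbb E[\xi_yf(X)]=\frac1\varrho\mathbb E\langle\nabla F(z),z\rangle=\frac1\varrho\mathbb EF(z)\ge F\Bigl(\sum_yp_yv_y\Bigr)=f(m).
$$

These statements prove Eq. (4.2).

*Second moments.* Put $a_y=M^{-1}v_y$. Differentiation gives

$$
\nabla U_y=w_y'a_yv_y^\top-w_yN_y,\qquad N_y=\sum_xc_xw_x''\langle a_x,v_y\rangle\,a_xv_x^\top.
$$

By Eq. (B.1), the matrix with rows $\sqrt{c_x}\,v_x^\top$ has operator norm one. Hence $\|\sum_xc_xb_xv_x^\top\|_F^2\le\sum_xc_x\|b_x\|^2$ for any vectors $b_x$, and in particular

$$
\|N_y\|_F^2\le\tfrac14\sum_xc_x\langle a_x,v_y\rangle^2\|a_x\|^2.
$$

Since $(v_x^\top M^{-2}v_x)^2\le v_x^\top M^{-4}v_x$, both $\|N_y\|_F^2$ and $\sum_yc_y\|N_y\|_F^2$ are at most

$$
\tfrac14\sum_xc_x\|a_x\|^4\le\tfrac14\operatorname{tr}M^{-4}.
$$

Likewise, both $\|a_y\|^2$ and $\sum_yc_y\|a_y\|^2$ are at most $\operatorname{tr}M^{-2}$. Lemma 8 now gives

$$
\max\Bigl\{\max_y\mathbb E(\mathcal DU_y)^2,\ \sum_yc_y\mathbb E(\mathcal DU_y)^2\Bigr\}\le5\,\mathbb E\operatorname{tr}M^{-2}+2\,\mathbb E\operatorname{tr}M^{-4}. \tag{B.3}
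$$

If $e$ is a unit eigenvector of $M$, its eigenvalue $\sum_yc_y\langle e,v_y\rangle^2w_y'$ is a convex combination of the $w_y'$. Apply Jensen's inequality to $s\mapsto s^{-j}$ and sum over an eigenbasis. This gives

$$
\operatorname{tr}M^{-j}\le\sum_yc_y(w_y')^{-j}=2^j\sum_yc_y\bigl(1+\langle\theta,v_y\rangle^2\bigr)^j.
$$

Each $\langle\theta,v_y\rangle$ is standard normal, so the right-hand side of Eq. (B.3) is at most $Ck$. Finally, $0<\ell(z)\le2\varrho$. Therefore $\sum_yp_yV_y\le4\varrho\,Ck\le C_0D^2$ and $V_y\le4\varrho^2Ck\le C_0D^3$. ∎

### B.2 Proof of Lemma 2

The algorithm makes $2n$ queries, and its output is a convex combination of the centers $m_t\in\operatorname{conv}\mathcal Y$.

Let $\mathbb E_t$ denote expectation given the history before round $t$, and put $\widehat G_{t,y}=\xi_{t,y}(Y_t-Y_t')$. Assumptions 1 and 2 give $\mathbb E_t\widehat G_{t,y}=G_{t,y}$ and $\mathbb E_t\widehat G_{t,y}^2\le3V_{t,y}$. By Eq. (4.3),

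$$
\mathbb E_t\,\phi(\eta\widehat G_{t,y})^{\pm1}\le\exp\bigl(\pm\eta G_{t,y}+\tfrac32\eta^2V_{t,y}\bigr). \tag{B.4}
$$

*The total weight.* Let $Z_t=\sum_yW_t(y)$ and $s_y=\eta G_{t,y}+3\eta^2V_{t,y}-\eta a\ell_{t,y}$. Both $|G_{t,y}|$ and $\ell_{t,y}$ are at most $\sqrt{V_{t,y}}$. Equation (4.1) and the choice of $\eta$ give $\eta\sqrt{V_{t,y}}\le1/3$. Hence $|s_y|\le3\eta\sqrt{V_{t,y}}\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$ and Lemma 1, we obtain

$$
\frac{\mathbb E_tZ_{t+1}}{Z_t}\le\sum_yp_{t,y}e^{s_y}\le1-\eta a+12C_0D^2\eta^2=1-\frac{\eta a}2.
$$

By Markov's inequality, with probability at least $1-\delta/3$,

$$
\log Z_{n+1}\le\log|\mathcal Y|-n\eta a/2+\log(3/\delta).
$$

*The best candidate.* Fix $y^*\in\arg\min_{\mathcal Y}f$. By Eq. (B.4), the running product of the factors $\phi(\eta\widehat G_{t,y^*})^{-1}\exp(\eta G_{t,y^*}-\frac32\eta^2V_{t,y^*})$ is a nonnegative supermartingale. Hence, with probability at least $1-\delta/3$,

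$$
\log W_{n+1}(y^*)\ge\eta\sum_t(G_{t,y^*}-a\ell_{t,y^*})-\log(3/\delta).
$$

Since $W_{n+1}(y^*)\le Z_{n+1}$, Eq. (4.2) and the choice of $n$ imply

$$
\sum_t\ell_{t,y^*}\bigl(f(m_t)-f(y^*)-a\bigr)\le-na/4. \tag{B.5}
$$

In particular, $L_{y^*}>0$.

*Selecting the output.* We have $\mathbb E_tY_t^2\le2$ and $\lambda\ell_{t,y}\le a$, so

$$
\mathbb E_t\,\phi(\lambda\ell_{t,y}Y_t)^{\pm1}\le\exp\bigl(\pm\lambda\ell_{t,y}f(m_t)+\lambda a\ell_{t,y}\bigr).
$$

Apply Markov's inequality to the corresponding $2|\mathcal Y|$ supermartingales. With probability at least $1-\delta/3$, every $y$ with $L_y>0$ satisfies

$$
\Bigl|R_y-\sum_t\ell_{t,y}f(m_t)\Bigr|\le aL_y+\frac1\lambda\log\frac{6|\mathcal Y|}\delta\le aL_y+\frac{na}8.
$$

Writing $\bar f_y=L_y^{-1}\sum_t\ell_{t,y}f(m_t)$, this means

$$
\bar f_y\le u_y\le\bar f_y+2a+\frac{na}{4L_y}.
$$

On the intersection of the three events, convexity and Eq. (B.5) give

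$$
f(\widehat x)\le\bar f_{\widehat y}\le\widehat u\le u_{y^*}\le f(y^*)+3a.\qquad∎
$$

### B.3 Proof of Lemma 3

By John's theorem, a convex subset of $P$ of relative volume at least $\beta$ contains an open ellipsoid of relative volume at least $d^{-d}\beta$. Open ellipsoids are positivity sets of quadratic polynomials, so their VC dimension is at most $\binom{d+2}2$. Apply the net theorem to the uniform measure on $P$ with threshold $d^{-d}\beta$. ∎

### B.4 Proof of Lemma 4

Let $\mathcal Y=\mathcal N(P,(64d)^{-d})$ and $N=|\mathcal Y|$, so that $\log N\le C\Gamma_d$. The procedure below makes at most $Q=1+2d\lceil\log_2N\rceil$ calls to Algorithm 1. Each call uses a subset of $\mathcal Y$, accuracy $t$, and failure probability $\delta/Q$. This gives the query bound. If the final set is not a convex body, the procedure returns $K$.

Assume that $P$ is a $t$-enclosure and that Eq. (4.4) holds in every call. For each $z\in S(t)$, the set $\frac34z+\frac14S(t)$ lies in $S(t)$ and has volume at least $(64d)^{-d}\operatorname{vol}P$. It therefore meets $\mathcal Y$.

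*A reference value.* The first call is on all of $\mathcal Y$ and gives a value $u_0\in[f^*,f^*+2t]$. Say that a call is *accepted* if its value is at most $u_0+2t$. An accepted call returns a point of $S(4t)$. A call on a set that meets $S(t)$ is always accepted.

*One direction.* Given a unit vector $e$, order $\mathcal Y=\{y_1,\dots,y_N\}$ by nondecreasing $\langle e,y_i\rangle$, and put $\mathcal Y_i=\{y_i,\dots,y_N\}$. The call on $\mathcal Y_1$ has been accepted; regard the empty set $\mathcal Y_{N+1}$ as rejected. Bisection between an accepted and a rejected index finds, within $\lceil\log_2N\rceil$ calls, an index $i$ with $\mathcal Y_i$ accepted and $\mathcal Y_{i+1}$ rejected.

Let $x^+\in S(4t)\cap\operatorname{conv}\mathcal Y_i$ be the point returned for $\mathcal Y_i$. Since $\mathcal Y_{i+1}$ misses $S(t)$, we have $\langle e,x^+\rangle\ge\langle e,y\rangle$ for all $y\in\mathcal Y\cap S(t)$. The same search for $-e$ gives $x^-\in S(4t)$.

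Let $h^-$ and $h^+$ be the infimum and supremum of $\langle e,\cdot\rangle$ on $S(t)$, and let $\omega=h^+-h^->0$. Because $\mathcal Y$ meets every set $\frac34z+\frac14S(t)$,

$$
\langle e,x^+\rangle\ge h^+-\omega/4,\qquad\langle e,x^-\rangle\le h^-+\omega/4.
$$

Thus $g:=\langle e,x^+-x^-\rangle\ge\omega/2$, and $S(t)$ lies in the slab

$$
\bigl\{x:\ \langle e,x^-\rangle-g/2\le\langle e,x\rangle\le\langle e,x^+\rangle+g/2\bigr\},
$$

which has width $2g$.

*Successive directions.* For $i=1,\dots,d$, choose a unit vector $e_i$ orthogonal to $b_1,\dots,b_{i-1}$, run the preceding step, and put $b_i=x_i^+-x_i^-$. Let $P'$ be the intersection of $K$ with the $d$ slabs. Then $S(t/2)\subset S(t)\subset P'$.

The matrix $(\langle e_i,b_j\rangle)$ is triangular with diagonal entries $g_i>0$. Hence

$$
\operatorname{vol}P'\le\frac{\prod_i2g_i}{|\det(e_1,\dots,e_d)|}=2^d\,|\det(b_1,\dots,b_d)|.
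$$

The convex set $S(4t)$ contains the parallelotope $\frac1d\sum_i[x_i^-,x_i^+]$, whose volume is $d^{-d}|\det(b_1,\dots,b_d)|$. Together with Eq. (A.1), this gives

$$
\operatorname{vol}P'\le(2d)^d\operatorname{vol}S(4t)\le(16d)^d\operatorname{vol}S(t/2).\qquad∎
$$

## Appendix C: Proofs of Section 5

### C.1 Proof of Lemma 5

Put $\delta_i'=\frac16\min_{j\ge i}2^{i-j}\delta_j$. For $i=J,J-1,\dots,1$, perform the following step, giving each of its calls failure probability $\delta_i'$.

1. Compute a point $x_i$ with error at most $\varepsilon_i/8$, and evaluate it to accuracy $\varepsilon_i/8$. On success, the resulting value satisfies $f(x_i)\le u_i\le f^*+\varepsilon_i/4$.
2. If $i=J$, set $z_J=x_J$. Otherwise, evaluate $z_{i+1}$ to accuracy $\varepsilon_i/4$, obtaining $u_i'$. Set $z_i=z_{i+1}$ if $u_i'\le u_i+\frac34\varepsilon_i$, and set $z_i=x_i$ if not.

Return $z_1$.

Fix $j$. All calls in the steps $i\le j$ succeed except with probability $3\sum_{i\le j}\delta_i'\le\delta_j$. On this event, either outcome of step $j$ gives $\Delta(z_j)\le\varepsilon_j$. If $i<j$ and $\Delta(z_{i+1})\le\varepsilon_j\le\varepsilon_i/2$, then

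$$
u_i'\le f^*+\tfrac34\varepsilon_i\le u_i+\tfrac34\varepsilon_i,
$$

so the point is kept. Hence $z_1=z_j$, and the $j$-th guarantee holds.

Since $\varepsilon_i^{-2}\le4^{i-j}\varepsilon_j^{-2}$ for $i\le j$, the total cost is at most

$$
CA\sum_j\sum_{i\le j}\frac{4^{i-j}}{\varepsilon_j^2}\Bigl(\Gamma+\log\frac6{\delta_j}+j-i\Bigr)\le CA\Bigl(\frac\Gamma{\varepsilon_J^2}+\mathcal W(\mathcal P)\Bigr).\qquad∎
$$

### C.2 Proof of Lemma 6

We use the moving comparator of Zamani and Glineur (2023), in the linear-decay form of Defazio et al. (2023).

*One stage.* Suppose that $\Delta(x_1)\le2\varepsilon$, so that $\|x_1-x^*\|^2\le4\kappa\varepsilon$. Let $F$ be the average of $f$ over balls of radius $\alpha$. Then $F$ is convex, $f\le F\le f+\varepsilon/4$, and $\mathbb E_tg_t=\nabla F(x_t)$ (Flaxman et al., 2005). Put $\eta=8\kappa/n^2$ and define

$$
z_1=x^*,\qquad w_t=\frac{x_t-z_t}{n-t+1},\qquad z_{t+1}=z_t+w_t\quad(t\le n),\qquad w_{n+1}=0.
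$$

Then $z_t\in\frac12\mathbb B$, $z_{n+1}=x_n$, and $x_t-z_{t+1}=(n-t)w_t$. The projection in Eq. (5.1) gives $\|w_{t+1}\|\le\|w_t-\eta g_t\|$. Convexity gives

$$
F(z_{t+1})-F(z_t)\le\frac{F(x_t)-F(z_t)}{n-t+1}\le\langle\nabla F(x_t),w_t\rangle.
$$

Therefore $E_t=F(z_t)-f^*+\|w_t\|^2/(2\eta)$ satisfies $E_1\le\varepsilon/2$ and

$$
E_{t+1}\le E_t+\langle\nabla F(x_t)-g_t,w_t\rangle+\tfrac\eta2\|g_t\|^2.
$$

Conditionally on the past, $Y_t^+-Y_t^-$ and $\langle u_t,w_t\rangle$ have sub-Gaussian norms at most $C$ and $C\|w_t\|/\sqrt d$. On $\{E_t\le\varepsilon\}$ we have $\|w_t\|^2\le2\eta\varepsilon$. Thus the martingale differences $\langle\nabla F(x_t)-g_t,w_t\rangle\mathbf 1\{E_t\le\varepsilon\}$ have conditional sub-exponential norm at most $C\sqrt{\kappa d}/n$. The terms $\frac\eta2\|g_t\|^2$ have conditional sub-exponential norm at most $C\kappa d^2/(\varepsilon n^2)$.

Take $n=\lceil C\kappa d(d+\log(2/\delta))/\varepsilon^2\rceil$. Apply the maximal Bernstein inequality to the first sequence and to the centered second sequence. With probability at least $1-\delta$, the partial sums of the two original sequences are at most

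$$
C\sqrt{\frac{\kappa d\log(2/\delta)}n}\le\frac\varepsilon4\qquad\text{and}\qquad\frac{C\kappa d^2}{\varepsilon n}\le\frac\varepsilon4,
$$

respectively. Induction on $t$ then gives $E_t\le\varepsilon$ for all $t\le n+1$, and hence $\Delta(x_n)\le\varepsilon$.

*Restarts.* Let $I\ge1$ be least with $2^{-I}$ at most the target accuracy. Run stage $i\le I$ with accuracy $2^{-i}$ and failure probability $2^{i-I-1}\delta$. The first stage applies because $\Delta(0)\le1$. The failure probabilities sum to at most $\delta$, and the costs sum to the stated bound. ∎

### C.3 Proof of Lemma 7

*The case $\bar\kappa<1280$.* Take $b=3/4$ and $\psi_v(x)=c_1\langle v,x\rangle(1-\|x\|^2)_+^2$. Here $c_1\le1/4$ is a universal constant small enough that $\nabla\psi_v$ is $\frac14$-Lipschitz. Then $f_v$ is $1$-smooth and $\frac12$-strongly convex, with $f_v(0)=0$ and $\|\nabla f_v(0)\|=c_1$. This gives property 1 and $\min f_v\le-c_1^2/2$.

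The sum $f_0+f_v$ is $\frac54$-strongly convex, so it is at least $-2c_1^2/5$. Property 2 holds with $s=c_1^2/30$. Property 3 follows by summing the bound $\mathbb E_v\psi_v(x)^2\le c_1^2\|x\|^2\mathbf 1\{\|x\|\le1\}/d$ over the scales.

*Construction for $\bar\kappa\ge1280$.* Put $\gamma=4/\bar\kappa\in[1/d,1/320]$ and $g=1-\sqrt{1-\gamma}\in[\gamma/2,\gamma]$. Define

$$
H(r)=\begin{cases}\frac14-\frac12r^2,&0\le r\le\frac12,\\[2pt] \frac12(1-r)_+^2,&r\ge\frac12,\end{cases}\qquad h_v(x)=H\bigl(\|x-(1-g)v\|\bigr),\qquad\bar h=\mathbb E_vh_v,
$$

and set

$$
b=\frac{1+5\gamma}4,\qquad\psi_v=\frac{h_v-\bar h}4,\qquad s=\frac\gamma{1000}.
$$

We have $|\psi_v|\le1/16$, and $0\le H(r)\le\frac12(1-r)_+^2$ for all $r\ge0$.

For $x\ne0$, write $t=\|x\|$, $r=\|x-(1-g)v\|$, and $\zeta=\langle v,x\rangle^2/t^2$. The squared angle $\zeta$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distributed, so $\mathbb E\zeta^j\le(2j-1)!!\,d^{-j}$. Expanding the square gives

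$$
1-r^2=\gamma-t^2+2(1-g)\langle v,x\rangle\le B:=\gamma-t^2+2t\sqrt\zeta\le\gamma+\zeta. \tag{C.1}
$$

In particular, $(1-r)_+\le\gamma+\zeta$, and so $0\le\bar h\le\frac12\mathbb E(\gamma+\zeta)^2\le3\gamma^2$.

*Curvature.* The function $h_v$ has a Lipschitz gradient. Almost everywhere, its Hessian has eigenvalues $H''(r)$ and $H'(r)/r$. Therefore

$$
-\min\{1,2(1-r)_+\}\,I\preceq\nabla^2h_v\preceq I.
$$

Averaging over $v$ gives $-4\gamma I\preceq\nabla^2\bar h\preceq I$ almost everywhere. Hence $\gamma I\preceq4\nabla^2f_v\preceq(3+5\gamma)I$, which gives the required smoothness and strong convexity. Also $b\in[\gamma/4,1]$.

By symmetry, $\nabla\bar h(0)=0$, so $4\nabla f_v(0)=-gv$. Strong convexity places the minimizer within distance $g/\gamma\le1$ of the origin. This proves property 1.

*Separation.* At $x=\sigma v$ with $\sigma=g/(5\gamma)\le1/5$, we have $r\ge1/2$ and $h_v(x)=\frac12(g+\sigma)^2$. Therefore

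$$
4\min f_v\le\frac{5\gamma}2\sigma^2-g\sigma+3\gamma^2=-\frac{g^2}{10\gamma}+3\gamma^2\le-\frac\gamma{40}+3\gamma^2.
$$

For arbitrary $x$, the triangle inequality gives $1-r\le g+t$. Hence

$$
4\bigl(f_0(x)+f_v(x)\bigr)\ge t^2-\tfrac12(g+t)^2\ge-\gamma^2.
$$

It follows that $f_0+f_v-\min f_v\ge\frac14(\gamma/40-4\gamma^2)\ge\gamma/320>2s$, which is property 2.

*Localization.* Write $h_v(x)=\Theta(1-r^2)$, where $\Theta(q)=H(\sqrt{1-q})$ for $q\le1$. At $q=1-r^2$,

$$
0\le\Theta'(q)=-\frac{H'(r)}{2r}\le(1-r)_+\le q_+.
$$

Both $1-r^2$ and $\gamma-t^2$ are at most $B$, and by Eq. (C.1) they differ by at most $2t\sqrt\zeta$. Hence

$$
|h_v(x)-\Theta(\gamma-t^2)|\le2t\sqrt\zeta\,B_+.
$$

Moreover, $B>0$ forces $t^2\le4(\gamma+\zeta)$. The number $\Theta(\gamma-t^2)$ does not depend on $v$, so

$$
16\,\mathbb E_v\psi_v(x)^2=\operatorname{Var}_vh_v(x)\le\mathbb E\bigl[4t^2\zeta(\gamma+\zeta)^2\,\mathbf 1\{t^2\le4(\gamma+\zeta)\}\bigr].
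$$

The variable $\zeta$ is the same at all the points $t_jx$, and their squared norms grow by factors of at least two. The squared norms that pass the indicator therefore sum to at most $8(\gamma+\zeta)$. We conclude that

$$
\sum_j\mathbb E_v\psi_v(t_jx)^2\le2\,\mathbb E\bigl[\zeta(\gamma+\zeta)^3\bigr]\le\frac{C\gamma^3}d\le\frac{Cs^2}{d\bar\kappa}.
$$

At $x=0$ every term vanishes. This proves property 3. ∎
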